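# Convergence, Divergence and Resummation of the Levi Parametrix Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the contrast $\kappa=\max\gamma/\min\gamma$ controls the convergence of the Levi series for $-\nabla\cdot(\gamma\nabla)$. The answer depends on the boundary values of $\gamma$. If $\gamma$ is constant on the boundary, the series converges whenever $\kappa\le e^\pi$, however large $\nabla\gamma$ is, and $e^\pi$ is sharp. Without this condition there is no threshold: on every smooth bounded domain, the series diverges for some polynomial coefficients arbitrarily close to $1$ in the uniform norm. Extending the coefficient and reweighting the terms restores convergence at every contrast, with the optimal factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This removes the defect potential from the learning of Green's functions by kernel decomposition.

## 1 Introduction

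Fix a bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$, with $C^\infty$ boundary. Let $\mathcal L=-\nabla\cdot(\gamma\nabla)$ with $0<\gamma\in C^\infty(\overline\Omega)$, and let $\Phi$ be the fundamental solution of $-\Delta$. The Laplace parametrix and its defect operator are
$$
T_{P_0}f=\int_\Omega\frac{\Phi(\cdot-y)}{\gamma(y)}f(y)\,dy,\qquad \mathcal F_0=\mathcal LT_{P_0}-I=-\nabla\gamma\cdot\nabla T_{P_0}.
$$
Levi's iteration [11] produces the partial sums
$$
T_{P^{(m)}}=T_{P_0}\sum_{j=0}^m(-\mathcal F_0)^j,\qquad \mathcal LT_{P^{(m)}}=I+(-1)^m\mathcal F_0^{m+1}.\tag{1}
$$

Chen, Du, Ren and Zhou [5] subtract $T_{P^{(m)}}$ from the Dirichlet solution operator before learning it. This leaves a harmonic extension, whose input rate gains two orders, and a defect potential, whose input rate gains nothing. Each term of (1) makes the defect smoother, but [5] makes no claim that it becomes small. That is decided by the spectral radius $\operatorname{spr}(\mathcal F_0)$. We ask whether the contrast of $\gamma$, which governs the conditioning of $\mathcal L$ relative to $-\Delta$, also governs $\operatorname{spr}(\mathcal F_0)$. We omit the zeroth-order term $\sigma$ of [5], since a large constant $\sigma$ causes divergence already for $\gamma\equiv1$.

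Earlier work is of two kinds. The first concerns parametrix expansions. Convergence is known when $\mathcal F_0$ is a contraction, that is, on small domains or for small $\|\nabla\log\gamma\|_\infty$ [11, 18], and a related expansion converges locally for analytic coefficients [8]. Mikhailov and Mohamed [14] studied the eigenvalues and Neumann iterations of closely related boundary-domain operators numerically. The second kind concerns expansions in the conductivity or its logarithm [3, 15]. There it is classical that solutions are holomorphic while the conductivity takes values in a half-plane, and that resonances occur at negative conductivity ratios [2, 15]. Eyre and Milton [7] reached the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for a different series. We use these ideas in Sections 3 and 5.

Table 1 summarizes our results. The main one is the second row. It shows that the half-plane principle can fail for (1), because the integrals are truncated at $\partial\Omega$.

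| Coefficients of contrast $\kappa=e^L>1$ | Result | Theorem |
|---|---|---|
| Constant on $\partial\Omega$ | $\operatorname{spr}(\mathcal F_0)<L/\pi$, and this is sharp | 3.1 |
| General | $\operatorname{spr}(\mathcal F_0)$ is unbounded, even as $\kappa\to1$ | 4.1 |
| General | $\operatorname{spr}(\mathcal F_0)\le CL\sqrt{\log(e+\Vert\nabla\log\gamma\Vert_\infty/L)}$ | 4.6 |
| Extended, with reweighted series | Optimal factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ | 5.1 |

*Table 1: Behavior of the Levi series.*

Section 2 recasts the spectral problem in variational form. Section 3 treats coefficients that are constant on the boundary, and Section 4 treats general coefficients. Section 5 gives the resummation and its consequence for learning, and Section 6 concludes.

## 2 Preliminaries on the defect operator

All function spaces are complex, and the dot product is bilinear. For $d=2$ we take $\Phi=-\frac1{2\pi}\log(|x|/R_0)$ with $R_0>\operatorname{diam}\Omega$. The additive constant does not affect $\mathcal F_0$. Put
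$$
Ng=\Phi*(1_\Omega g),\qquad K_\phi g=-\nabla\phi\cdot\nabla Ng,\qquad \phi\in C^\infty(\overline\Omega;\mathbb C).
$$
Then $K_\phi$ is linear in $\phi$, and $\mathcal F_0=\gamma K_{\log\gamma}\gamma^{-1}$.

Since $N:H^s(\Omega)\to H^{s+2}(\Omega)$ is bounded for $s\ge0$, the operator $K_\phi$ is compact on each $H^s(\Omega)$. Eigenfunctions for nonzero eigenvalues are smooth, so the spectrum does not depend on $s$. As $\|K_\phi\|_{L^2\to L^2}\le C\|\nabla\phi\|_\infty$, nonzero eigenvalues move continuously under $C^1$ perturbations of $\phi$.

If $\mathcal F_0f=zf$, the $j$-th term of (1) applied to $f$ is $(-z)^jT_{P_0}f$. Hence **(1) converges in operator norm from $H^s$ to $H^{s+2}$ if and only if $\operatorname{spr}(\mathcal F_0)<1$**. If $\operatorname{spr}(\mathcal F_0)>1$, it diverges even in distributions for some real smooth source, namely the real or imaginary part of an eigenfunction.

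Let $\nu$ be the outward normal and $S$ the single-layer potential of $\partial\Omega$. Its trace $V:H^{-1/2}\to H^{1/2}$ is a positive definite isomorphism [13, Ch. 8]. The exterior Dirichlet-to-Neumann map is $\Lambda h=-\partial_\nu SV^{-1}h$, with the derivative taken from outside. It is a self-adjoint classical pseudodifferential operator with principal symbol $|\xi|$ [19, §7.11].

Moreover $\Lambda\ge0$. For $d\ge3$ this is Green's formula. For $d=2$, place the origin in $\Omega$ and put $U=SV^{-1}h$ and $Q=\int V^{-1}h$. Then
$$
\langle\Lambda h,h\rangle=\lim_{R\to\infty}\Big(\int_{B_R\setminus\Omega}|\nabla U|^2-\frac{|Q|^2}{2\pi}\log\frac R{R_0}\Big)\ge0,
$$
by the Cauchy–Schwarz inequality, because $U$ has flux $-Q$ through each circle of radius at least $R_0$.

For a bounded scalar or matrix field $A$ and $\beta\in C^\infty(\partial\Omega)$, define
$$
b_{A,\beta}(u,v)=\int_\Omega A\nabla u\cdot\nabla\bar v+\langle\beta\Lambda u,v\rangle,\qquad u,v\in H^1(\Omega).
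$$
Since $\langle\Lambda1,1\rangle=\langle V^{-1}1,1\rangle>0$, the form $b_{1,1}$ is an equivalent inner product on $H^1(\Omega)$. A *null solution* of a form $b$ is a function $u\ne0$ with $b(u,\cdot)=0$.

**Lemma 2.1.** *(i) For $f\in L^2(\Omega)$, the map $g\mapsto u=Ng$ is a bijection from the solutions of $(I+K_\phi)g=f$ onto the solutions of*
$$
b_{e^\phi,e^\phi}(u,v)=(e^\phi f,v)_{L^2}\quad\text{for all }v\in H^1(\Omega).\tag{2}
$$
*(ii) If $|A-I|\le\frac12$ and $|\beta-1|\le\frac12$, then*
$$
\operatorname{Re}b_{A,\beta}(u,u)\ge c\|u\|_{H^1}^2-C_\beta\|u\|_{L^2(\partial\Omega)}^2,\tag{3}
$$
*where $c=c(\Omega)>0$ and $C_\beta$ is bounded on bounded subsets of $C^\infty(\partial\Omega)$. In particular, $b_{A,\beta}$ is Fredholm of index zero.*

*Proof.* (i) Let $w\in H^2\cap H_0^1$ solve $-\Delta w=g$. Green's representation gives $Ng=-S\partial_\nu w$ outside $\Omega$. Since $Ng\in H^2_{\rm loc}(\mathbb R^d)$, it follows that $\partial_\nu Ng=-\Lambda Ng$, so $b_{1,1}(Ng,v)=(g,v)$. Replacing $v$ by $e^{-\bar\phi}v$ turns (2) into $b_{1,1}(u,v)=(f+\nabla\phi\cdot\nabla u,v)$. This says that $u=Ng$ with $g=f-K_\phi g$.

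(ii) Put $a=\sqrt{\operatorname{Re}\beta}$. The Hermitian part of $\beta\Lambda$ and the nonnegative operator $a\Lambda a$ have the same principal symbol, so their difference is bounded on $L^2(\partial\Omega)$. This gives (3). The last assertion follows because the trace $H^1(\Omega)\to L^2(\partial\Omega)$ is compact. ∎

## 3 Coefficients that are constant on the boundary

For $\kappa=e^L>1$, let $\mathcal G_\kappa$ be the set of smooth positive coefficients of contrast at most $\kappa$ that take a single value on $\partial\Omega$. Define
$$
D_\kappa=\{-1/t:\ |\operatorname{Im}t|>\pi/L\}.
$$
This is the union of the two open disks of radius $L/2\pi$ centered at $\pm iL/2\pi$.

**Theorem 3.1.** *The nonzero eigenvalues of $\mathcal F_0$, as $\gamma$ ranges over $\mathcal G_\kappa$, form a dense subset of $D_\kappa$. Consequently, (1) converges for every $\gamma\in\mathcal G_\kappa$ if and only if $\kappa\le e^\pi$.*

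*Proof.* *Inclusion.* Scale $\gamma$ so that $\phi=\log\gamma$ satisfies $|\phi|\le L/2$, and let $\phi_b$ be its boundary value. Suppose $(I+tK_\phi)g=0$ with $|\operatorname{Im}t|\le\pi/L$. Lemma 2.1 gives, for $u=Ng$,
$$
\int_\Omega e^{t\phi}|\nabla u|^2+e^{t\phi_b}\langle\Lambda u,u\rangle=0.
$$
We have $\operatorname{Re}e^{t\phi}\ge0$, strictly where $|\phi|<L/2$. Hence $\nabla u=0$ almost everywhere on that set. At every other point of $\Omega$, $\phi$ has an extremum and $\nabla\phi=0$. Thus $g=t\nabla\phi\cdot\nabla u=0$.

*Density.* Fix $t_0$ with $|\operatorname{Im}t_0|>\pi/L$ and $\operatorname{Re}t_0\neq0$, and put $\ell=\pi/|\operatorname{Im}t_0|<L$. Let $Y$ be a spherical harmonic of degree $n\ge1$, and set $n'=n+d-2$. For radial $\phi$, the equation $\nabla\cdot(e^{t\phi}\nabla(R(r)Y))=0$ becomes
$$
R'=r^{1-d}e^{-t\phi}Q,\qquad Q'=nn'r^{d-3}e^{t\phi}R.\tag{4}
$$
Suppose $\phi$ is compactly supported in $0<r<2$. The solution equal to $r^n$ near $0$ equals $\mathcal D(t)r^n+\mathcal C(t)r^{-n'}$ for $r\ge2$, where $\mathcal D$ is entire.

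Take first $\phi=\ell1_{\{a<r<1\}}$, and put $k=e^{t\ell}$. On $(a,1)$,
$$
(n+n')R=(n'+n/k)r^n+n(1-1/k)a^{n+n'}r^{-n'}.
$$
Continuity of $R$ and $Q$ gives $(n+n')\mathcal D=n'R(1)+kR'(1^-)$, so
$$
\mathcal D(t)=1+c\sinh^2\frac{t\ell}2,\qquad c=\frac{4nn'}{(n+n')^2}\big(1-a^{n+n'}\big).
$$
As $n$ and $a$ vary, $c$ takes every value in $(0,1)$. Since $\sinh^2(t_0\ell/2)=-\cosh^2(\ell\operatorname{Re}t_0/2)<-1$, we can arrange that $\mathcal D(t_0)=0$.

Now mollify $\phi$ in $r$ to obtain smooth $\phi_j$ with $0\le\phi_j\le\ell$. The coefficients of (4) converge in $L^1(a/2,2)$, locally uniformly in $t$. Hence $\mathcal D_j\to\mathcal D$ locally uniformly, and Hurwitz's theorem gives zeros $t_j\to t_0$ of $\mathcal D_j$. The corresponding $u=RY$ is smooth, nonzero and decays at infinity. Therefore $u=\Phi*g$, where $g=-\Delta u=t_j\nabla\phi_j\cdot\nabla u$ has compact support. After a dilation and translation that place $B_2$ inside $\Omega$, we have $(I+t_jK_{\phi_j})g=0$ and $e^{\phi_j}\in\mathcal G_\kappa$.

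Finally, $\sup_{D_\kappa}|z|=L/\pi$ is not attained, whereas a positive spectral radius is attained at an eigenvalue. This proves the last assertion. ∎

**Remark 3.2.** If $\partial\Omega$ is analytic, as in [5], the theorem also holds within analytic coefficients. Let $\psi\in H_0^1$ solve $-\Delta\psi=1$, and replace $\phi_j$ by $\psi p$, where the polynomial $p$ is $C^1$-close to $\phi_j/\psi$.

## 4 General coefficients

**Theorem 4.1.** *For all $\varepsilon,M>0$, there is a real polynomial $\gamma$ with $1\le\gamma\le1+\varepsilon$ on $\overline\Omega$ and $\operatorname{spr}(\mathcal F_0)>M$.*

We first construct a null solution for a complex matrix coefficient close to $I$. We then make the coefficient scalar, and finally real. Throughout, $\rho$ is the signed distance to $\partial\Omega$, positive inside, and $x'$ is the boundary point nearest to $x$.

### 4.1 Amplifying the boundary flux

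We stack ever thinner boundary layers, as in the constructions of singular elliptic measures in [4, 16]. Here each layer multiplies the flux by a complex factor that has mean one and modulus at least one, in the manner of Nash's corrugations [17]. The flux can therefore grow at every boundary point at once.

**Lemma 4.2.** *Let $a,\xi\in C^\infty(\partial\Omega)$, where $\xi$ is real and has nonzero tangential gradient on $\operatorname{supp}a$. For large $\lambda$, there are a function $v$ and a divergence-free field $W$, smooth on $\overline\Omega$ and supported where $\rho=O(1/\lambda)$, such that*
$$
|\nabla v(x)|,\ |W(x)|\le C_0|a(x')|+O(1/\lambda),
$$
*with $C_0$ an absolute constant, and on $\partial\Omega$*
$$
\partial_\nu v=ae^{i\lambda\xi},\qquad W-\nabla v=O(1/\lambda),\qquad W\cdot\nu+\Lambda v=O(1/\lambda).
$$

*Proof.* Let $k$ be the length of the tangential gradient of $\xi$. Extend $a,\xi,k$ as constants along normals, and put $\omega=\nabla\xi/k$. Then $\omega\cdot\nabla\rho=0$ and $|\omega|=1+O(\rho)$. Fix a smooth $\zeta$ with $\zeta(0)=\zeta'(0)=1$ and $\zeta=0$ on $[1,\infty)$. Set
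$$
v=-\frac{a}{\lambda k}e^{i\lambda\xi}\zeta(\lambda k\rho),\qquad W_j=\sum_l\partial_l\big[iv\,(\omega_j\partial_l\rho-\omega_l\partial_j\rho)\big].
$$
The bracket is antisymmetric in $j,l$, so $\nabla\cdot W=0$. Differentiation gives
$$
\nabla v=-ae^{i\lambda\xi}(i\zeta\omega+\zeta'\nabla\rho)+O(1/\lambda),\qquad W=-ae^{i\lambda\xi}(i\zeta'\omega+\zeta\nabla\rho)+O(1/\lambda).
$$
On the boundary $\nabla\rho=-\nu$, the two leading terms agree, and $\partial_\nu v=ae^{i\lambda\xi}$ exactly. The expansion of a pseudodifferential operator on oscillatory functions [9] gives, uniformly on $\partial\Omega$,
$$
\Lambda(k^{-1}ae^{i\lambda\xi})=\lambda ae^{i\lambda\xi}+O(1).
$$
Hence $\Lambda v=-ae^{i\lambda\xi}+O(1/\lambda)$. ∎

**Proposition 4.3.** *For each $\delta\in(0,1)$, there are a smooth complex symmetric matrix field $A$ on $\overline\Omega$ and $\beta\in C^\infty(\partial\Omega)$, with $|A-I|\le\delta$ and $|\beta-1|\le\delta$, such that $b_{A,\beta}$ has a null solution.*

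*Proof.* The function $e^{ix_1}$ is not constant on $\partial\Omega$, so its mean $c_0$ has modulus less than one. Let $u_0$ be harmonic in $\Omega$ with $\partial_\nu u_0=e^{ix_1}-c_0$. This flux vanishes nowhere, so $\nabla u_0\ne0$ on a collar $\{0\le\rho\le\rho_0\}$. Fix
$$
G>\|\partial_\nu u_0+\Lambda u_0\|_\infty,\qquad \alpha=\frac{\delta}{12(1+2C_0)}.
$$
Call a smooth pair $(u,J)$ *admissible* if:

- (a) $\nabla\cdot J=0$ in $\Omega$, and $J=\nabla u$ where $\rho\ge\rho_0/2$;
- (b) $\nabla u\ne0$ and $|J-\nabla u|\le\frac\delta3|\nabla u|$ on the collar;
- (c) $|J-\nabla u|<\alpha|\partial_\nu u|$ and $|J\cdot\nu+\Lambda u|<G$ on $\partial\Omega$.

The pair $(u_0,\nabla u_0)$ is admissible. Choose smooth $\chi_1,\chi_2\ge0$ on $\partial\Omega$ with $\chi_1^2+\chi_2^2=1$ and $\operatorname{supp}\chi_j\subset\{\nu\ne\pm e_j\}$.

*One step.* Let $(u,J)$ be admissible and $j\in\{1,2\}$. Put $h=\partial_\nu u$ and $\tau=\alpha\chi_j$. Add to $(u,J)$ four pairs $(v,W)$ from Lemma 4.2: two with $\xi=\pm x_j$ and $a=i\tau h/2$, and two with $\xi=\pm2x_j$ and $a=-\tau^2h/8$. With $\theta=\lambda x_j$, the new pair $(\tilde u,\tilde J)$ satisfies
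$$
\partial_\nu\tilde u=h\Big(1+i\tau\cos\theta-\frac{\tau^2}4\cos2\theta\Big).
$$
Therefore
$$
|\partial_\nu\tilde u|^2\ge|h|^2\Big(1-\frac{\tau^2}2\cos2\theta+\tau^2\cos^2\theta\Big)=|h|^2\Big(1+\frac{\tau^2}2\Big).\tag{5}
$$

We check that the new pair is admissible for large $\lambda$. Property (a) is clear. Property (c) persists because its left sides change by $O(1/\lambda)$ and, by (5), its right sides do not decrease.

For (b), only the new layer needs checking. The moduli of the four amplitudes sum to at most $2\alpha|h|$, and in that layer the old fields differ from their values at $x'$ by $O(1/\lambda)$. Since $\min|h|>0$, we obtain there
$$
|\nabla\tilde u|\ge(1-2C_0\alpha)|h(x')|-O(1/\lambda)\ge\tfrac12|h(x')|,
$$
$$
|\tilde J-\nabla\tilde u|\le(1+4C_0)\alpha|h(x')|+O(1/\lambda)\le\tfrac\delta6|h(x')|.
$$
This proves (b).

*Iteration.* By (5), a step with $j=1$ followed by one with $j=2$ multiplies $|\partial_\nu u|^2$ by at least $1+\alpha^2/2$ everywhere. Also $|J\cdot\nu|\ge(1-\alpha)|\partial_\nu u|$ by (c). After finitely many steps we therefore have $|J\cdot\nu|\ge G+G/\delta$, and so $|\Lambda u|\ge G/\delta$, on all of $\partial\Omega$. Then
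$$
\beta:=-\frac{J\cdot\nu}{\Lambda u}\quad\text{satisfies}\quad|\beta-1|=\frac{|J\cdot\nu+\Lambda u|}{|\Lambda u|}\le\delta.
$$
With $E=\nabla u$ and $Z=J-E$, define
$$
A=I+\frac{Z\bar E^{\top}+\bar EZ^{\top}}{|E|^2}-\frac{(Z\cdot E)\,\bar E\bar E^{\top}}{|E|^4}
$$
on the collar, and $A=I$ elsewhere. This field is smooth and symmetric, $AE=J$, and $|A-I|\le3|Z|/|E|\le\delta$. Finally,
$$
b_{A,\beta}(u,v)=\int_{\partial\Omega}(J\cdot\nu+\beta\Lambda u)\bar v=0\quad\text{for all }v\in H^1(\Omega).\qquad∎
$$

### 4.2 Passing to real scalar coefficients

Write $\langle\cdot\rangle_y$ for the mean over $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Let $\Gamma$ be a complex function on $\mathbb T^d$ with $\|\Gamma-1\|_\infty<1$. Its homogenized matrix is defined by $A^{\rm hom}p=\langle\Gamma(p+\nabla w)\rangle_y$, where $w$ is periodic and $\nabla\cdot(\Gamma(p+\nabla w))=0$.

**Lemma 4.4.** *For each $\epsilon\in(0,\frac12)$ there is $\delta_0>0$ with the following property. Every complex symmetric $A$ with $|A-I|<\delta_0$ is the homogenized matrix of a trigonometric polynomial $\Gamma(A,\cdot)$ with $|\Gamma-1|<\epsilon$. Its frequencies are fixed and its coefficients are holomorphic in $A$.*

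*Proof.* Let $k$ range over the vectors $e_i$ and $e_i+e_j$, $i<j$. The matrices $kk^\top$ form a basis of the symmetric matrices. Take $\Gamma=1+\mu$ with
$$
\mu=\sum_k\big(\eta e^{ik\cdot y}+c_ke^{-ik\cdot y}\big).
$$
Let $\Pi$ be the Fourier multiplier $nn^\top/|n|^2$, equal to zero at $n=0$. The cell problem for $E=p+\nabla w$ reads $E+\Pi\mu E=p$. Thus
$$
A^{\rm hom}(\eta,c)=I+\sum_{j\ge1}\langle\mu(-\Pi\mu)^j\rangle_y,
$$
which is symmetric and holomorphic near $(0,0)$.

A monomial contributes only if its frequencies sum to zero, so it must contain both $\eta$ and some $c_k$. The quadratic part is $-2\eta\sum_kc_kkk^\top/|k|^2$. Hence $A^{\rm hom}(\eta,0)=I$, and $\partial_cA^{\rm hom}(\eta,0)$ is $\eta$ times a fixed isomorphism plus $O(\eta^2)$. Fix a small $\eta\neq0$ and apply the inverse function theorem. ∎

**Proposition 4.5.** *For each $\epsilon\in(0,\frac12)$, there is $\phi\in C^\infty(\overline\Omega;\mathbb C)$ with $\|\phi\|_\infty\le2\epsilon$ such that $-1$ is an eigenvalue of $K_\phi$.*

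*Proof.* Take $A,\beta$ from Proposition 4.3 with $\delta=\min(\delta_0,\epsilon)/3$. For $|z|<2$ put
$$
A_z=I+z(A-I),\qquad\beta_z=1+z(\beta-1),\qquad b_z=b_{A_z,\beta_z}.
$$
For large $n$, let $0\le\psi_n\le1$ be a smooth cutoff that equals $1$ on $\partial\Omega$ and is supported in $\{\rho<1/n\}$. Define
$$
\gamma_{n,z}(x)=(1-\psi_n(x))\,\Gamma(A_z(x),nx)+\psi_n(x)\beta_z(x'),\qquad b^n_z=b_{\gamma_{n,z},\beta_z}.
$$
Then $|\gamma_{n,z}-1|<\epsilon$ and $\gamma_{n,z}=\beta_z$ on $\partial\Omega$. If some $b_z^n$ has a null solution, Lemma 2.1(i) shows that $\phi=\log\gamma_{n,z}$ has the required properties. Suppose that none has. By Lemma 2.1(ii), the solution operators $R_n(z):L^2\to H^1$ of $b_z^n(u,\cdot)=(f,\cdot)$ exist and are holomorphic in $|z|<2$.

*Passage to the limit.* Suppose that $z_n\to z$ with $|z|<2$, $u_n\rightharpoonup u$ in $H^1$, $f_n\to f$ in $L^2$, and $b^n_{z_n}(u_n,\cdot)=(f_n,\cdot)$. We claim that $b_z(u,\cdot)=(f,\cdot)$.

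By two-scale compactness [1, Proposition 1.14], there is $u^1\in L^2(\Omega;H^1(\mathbb T^d))$ such that, along a subsequence,
$$
\int_\Omega\nabla u_n\cdot\Psi(x,nx)\,dx\to\int_\Omega\langle(\nabla u+\nabla_yu^1)\cdot\Psi\rangle_y\,dx
$$
for every continuous $\Psi$ on $\overline\Omega\times\mathbb T^d$. Also $\gamma_{n,z_n}(x)-\Gamma(A_z(x),nx)\to0$ in $L^2(\Omega)$. Test the equation with $v(x)+n^{-1}v^1(x,nx)$, where $v,v^1$ are smooth and $v^1$ vanishes for $x$ near $\partial\Omega$. The traces converge weakly in $H^{1/2}$, so the limit is
$$
\int_\Omega\big\langle\Gamma(A_z,y)(\nabla u+\nabla_yu^1)\cdot\overline{(\nabla v+\nabla_yv^1)}\big\rangle_y\,dx+\langle\beta_z\Lambda u,v\rangle=(f,v).
$$
Taking $v=0$ shows that $u^1$ solves the cell problem. Taking $v^1=0$ then proves the claim.

*A uniform bound.* The forms $b_z$ are Fredholm and $b_0$ is coercive. By the analytic Fredholm theorem, $b_z$ is invertible on some circle $|z|=\varrho\in(1,2)$. The operators $R_n(z)$ are bounded on this circle uniformly in $n$. Otherwise, along a subsequence, there would be $z_n,u_n,f_n$ as above with $|z_n|=\varrho$, $\|u_n\|_{H^1}=1$ and $f_n\to0$. The claim would give $u=0$, hence $u_n\to0$ in $L^2(\partial\Omega)$. Then (3) would give $u_n\to0$ in $H^1$, which is impossible.

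The maximum principle now bounds $R_n(1)$ uniformly. By the claim, $b_1(u,\cdot)=(f,\cdot)$ is solvable for every $f\in L^2$. Thus $b_1=b_{A,\beta}$ is Fredholm of index zero with dense range, so it is injective. This contradicts Proposition 4.3. ∎

*Proof of Theorem 4.1.* Take $\phi$ from Proposition 4.5. Vesentini's theorem [21] states that the spectral radius of a holomorphic operator-valued function is subharmonic. Hence
$$
1\le\operatorname{spr}(K_\phi)\le\max_{|z|=1}\operatorname{spr}(K_{\phi+z^2\bar\phi})=\max_{|z|=1}\operatorname{spr}(K_{\bar z\phi+z\bar\phi}).
$$
So some real function $\psi=\bar z\phi+z\bar\phi$ has $\|\psi\|_\infty\le4\epsilon$ and $\operatorname{spr}(K_\psi)\ge1$. The coefficient $\gamma=\exp(2M(\psi+5\epsilon))$ has $\operatorname{spr}(\mathcal F_0)\ge2M$, and for small $\epsilon$ it takes values in $(1,1+\varepsilon)$. Any sufficiently close polynomial approximation in $C^1(\overline\Omega)$ has the stated properties. ∎

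### 4.3 A logarithmic upper bound

The contraction estimate for $\operatorname{spr}(\mathcal F_0)$ is linear in $\|\nabla\log\gamma\|_\infty$. Theorem 4.1 shows that the gradient cannot be dropped altogether, but it enters very weakly.

**Theorem 4.6.** *There is $C=C(\Omega)$ such that every $\gamma$ of contrast $e^L>1$ satisfies*
$$
\operatorname{spr}(\mathcal F_0)\le CL\sqrt{\log\big(e+\|\nabla\log\gamma\|_\infty/L\big)}.
$$

*Proof.* Fix $a_0\le1$ such that $\rho$ is smooth on $\{|\rho|\le2a_0\}$. Put $\Sigma_a=\{|\rho|<a\}$ and $B=\Omega\cup\Sigma_{a_0}$. For $|s|\le a_0$, let $S_s$ be the single-layer potential of $\{\rho=s\}$, and let $d_s$ be the distance to that surface. The $L^2$ nontangential maximal and area integral estimates [20, 6] give, uniformly in $s$ and $a>0$,
$$
\int_{B\cap\{d_s<a\}}|\nabla S_s\varphi|^2\le Ca\|\varphi\|_2^2,\qquad\int_Bd_s|\nabla^2S_s\varphi|^2\le C\|\varphi\|_2^2.
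$$
Let $G$ be supported in $\Sigma_b$, with $b\le a\le a_0$. Writing $\Phi*G=\int_{-b}^bS_sG\,ds$, we obtain from the Minkowski and Cauchy–Schwarz inequalities
$$
a^{-1/2}\|\nabla\Phi*G\|_{L^2(\Sigma_a)}+\|\nabla\Phi*G\|_{L^2(B)}+\big\||\rho|^{1/2}\nabla^2\Phi*G\big\|_{L^2(B\setminus\Sigma_{2b})}\le C\sqrt b\,\|G\|_2.\tag{6}
$$

Scale $\gamma$ so that $\phi=\log\gamma$ has $|\phi|\le L/2$, and put $\ell=\min(a_0,L/\|\nabla\phi\|_\infty)$. Extend $\phi$ outside $\Omega$ by $\phi(x')(1+\rho/\ell)_+$, so that $|\nabla\phi|\le CL/\ell$. Suppose $(I+tK_\phi)g=0$ with $g\ne0$ and $\epsilon:=|t|L\le1$. Set $u=Ng$ on $\mathbb R^d$ and $\mu=e^{t\phi}-1$. Then
$$
-\Delta u=\nabla\cdot F+f,\qquad F=\mu\nabla u,\qquad f=-1_{\mathbb R^d\setminus\Omega}\nabla\mu\cdot\nabla u.
$$
Consequently $\nabla u=\mathcal RF+\nabla\Phi*f$, where $\mathcal RF=\nabla\nabla\cdot(\Phi*F)$ defines a self-adjoint contraction on $L^2$.

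Put $X^2=\int_B|\nabla u|^2/(|\rho|+\ell)>0$. We have $|F|\le C\epsilon|\nabla u|1_B$. The function $f$ is supported in $\Sigma_\ell$ and satisfies $\sqrt\ell\|f\|_2\le C\epsilon X$. By (6), $\|\nabla u\|_{L^2(B)}\le C\epsilon X$.

For $\ell\le a\le a_0$, split $F$ into its parts inside and outside $\Sigma_{2a}$. Use the $L^2$ bound for the first part, and the dual of the third estimate in (6), with $b=a$, for the second. This gives
$$
\|\nabla u\|_{L^2(\Sigma_a)}\le\|F\|_{L^2(\Sigma_{2a})}+C\sqrt a\,\big\||\rho|^{-1/2}F\big\|_{L^2(B\setminus\Sigma_{2a})}+C\sqrt{a\ell}\,\|f\|_2\le C\epsilon\sqrt a\,X.
$$
Summing over $a=2^j\ell\le a_0$, $j\ge0$, we find
$$
X^2\le C\|\nabla u\|_{L^2(B)}^2+C\sum_aa^{-1}\|\nabla u\|^2_{L^2(\Sigma_a)}\le C\epsilon^2\log(ea_0/\ell)\,X^2.
$$
Thus the eigenvalue $-1/t$ satisfies $1/|t|\le CL\sqrt{\log(ea_0/\ell)}$. The same bound is trivial when $|t|L>1$. ∎

In particular, divergence at contrast $1+\varepsilon$, for small $\varepsilon$, requires $\|\nabla\log\gamma\|_\infty\ge e^{c/\varepsilon^2}$.

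## 5 Resummation and learning rates

### 5.1 Optimal weights

We apply the classical device of a conformal change of variable in a Neumann series [10]. With $L=\log\kappa$, put
$$
t(w)=\frac2L\log\frac{1+w}{1-w},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$
Then $t$ maps the unit disk conformally onto the strip $|\operatorname{Im}t|<\pi/L$, with $t(0)=0$ and $t(q)=1$. Let $c_{m,j}$ be the Taylor polynomial of degree $m$ of $t(w)^j$, evaluated at $w=q$. These weights lie in $[0,1]$ and depend on the coefficient only through $\kappa$. Define
$$
p_m(z)=\sum_{j=0}^mc_{m,j}(-z)^j,\qquad\widetilde T_m=T_{P_0}\,p_m(\mathcal F_0).
$$
This uses the same iterated integrals as (1). For $\gamma\in\mathcal G_\kappa$, the operator $T_\infty=T_{P_0}(I+\mathcal F_0)^{-1}$ exists by Theorem 3.1, and $\mathcal LT_\infty=I$.

**Theorem 5.1.** *(i) For $\gamma\in\mathcal G_\kappa$ and $s\ge0$,*
$$
\|(T_\infty-\widetilde T_m)f\|_{H^1}\le C(\Omega,\kappa)\,(m+1)^2q^m\|f/\gamma\|_{L^2},
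$$
$$
\|T_\infty-\widetilde T_m\|_{H^s\to H^{s+2}}\le C(\Omega,\kappa,\gamma,s)\,(m+1)^3q^m.
$$
*(ii) For a polynomial $p$, let $\mathcal E(p)=\sup_{\gamma\in\mathcal G_\kappa}\operatorname{spr}\big(\mathcal LT_{P_0}p(\mathcal F_0)-I\big)$. Every $p$ of degree at most $m$ satisfies $\mathcal E(p)\ge q^{m+1}$, while $\mathcal E(p_m)\le C_\kappa(m+1)q^{m+1}$.*

*Proof.* (i) Let $\phi$ be $\log\gamma$ shifted so that $|\phi|\le L/2$. By Theorem 3.1,
$$
U(w)=N(I+t(w)K_\phi)^{-1}=\sum_{n\ge0}U_nw^n
$$
is holomorphic in the unit disk. By the definition of the weights,
$$
(T_\infty-\widetilde T_m)f=\sum_{n>m}q^nU_n(f/\gamma).
$$

Put $H=(1+|w|)/(1-|w|)$. For each $x$, the function $w\mapsto e^{t(w)\phi(x)}$ has positive real part and equals $1$ at $0$. The Schwarz lemma gives $\operatorname{Re}e^{t\phi}\ge H^{-1}$ and $|e^{t\phi}|\le H$. Since $\phi$ is constant on $\partial\Omega$, testing (2) for $t\phi$ with $v=u=U(w)g$ yields
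$$
H^{-1}b_{1,1}(u,u)\le H\|g\|_2\|u\|_2.
$$
Hence $\|U(w)\|_{L^2\to H^1}\le C_\Omega H^2$.

Next, $u=N(g+t\nabla\phi\cdot\nabla u)$ and $|t|\le\frac2L\log H$. Applying this identity finitely many times gives $\|U(w)\|_{H^s\to H^{s+2}}\le CH^3$. On the circle $|w|=n/(n+1)$ we have $H=2n+1$ and $|w|^{-n}\le e$. Cauchy's estimate therefore bounds the two norms of $U_n$ by $Cn^2$ and $Cn^3$, which proves (i).

(ii) Put $P(z)=(1+z)p(z)-1$. By Theorem 3.1 and the spectral mapping theorem, $\mathcal E(p)=\max_{\overline{D_\kappa}}|P|$. The function $w^{m+1}P(-1/t(w))$ is holomorphic in the unit disk and continuous on its closure. Its modulus is $q^{m+1}$ at $w=q$, and at most $\mathcal E(p)$ on the unit circle. The maximum principle gives the lower bound.

For $z\in D_\kappa$, the function $(1+t(w)z)^{-1}=\sum a_nw^n$ is holomorphic and injective in the disk, with $|a_1|=4|z|/L\le4/\pi$. Littlewood's bound for such functions is $|a_n|\le en|a_1|$ [12]. The upper bound now follows from
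$$
(1+z)p_m(z)-1=-(1+z)\sum_{n>m}a_nq^n.\qquad∎
$$

### 5.2 Kernel decomposition without a defect potential

Now let $\gamma$ be arbitrary, and let $\kappa$ exceed its contrast. Extend $\gamma$ to a coefficient of class $\mathcal G_\kappa$ on a ball $\Omega'\Supset\Omega$, and form $\widetilde T_m'$ and $T_\infty'$ on that ball. Fix $s>d/2$ and a bounded extension $f\mapsto f'$ from $H^s(\Omega)$ to $H^s(\Omega')$. Let $T$ be the Dirichlet solution operator on $\Omega$, $E_{\mathcal L}$ the $\mathcal L$-harmonic extension, and $\mathfrak R$ the trace on $\partial\Omega$.

**Corollary 5.2.** *Suppose $\|E_{\mathcal L}-\widehat E\|_{H^{s+3/2}(\partial\Omega)\to L^\infty(\Omega)}\le\eta$, and put $u_m=(\widetilde T_m'f')|_\Omega$. Then, with $C$ independent of $m$, $\widehat E$ and $f$,*
$$
\|Tf-(u_m-\widehat E\,\mathfrak Ru_m)\|_{L^\infty(\Omega)}\le C\big(\eta+(m+1)^3q^m\big)\|f\|_{H^s}.
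$$

*Proof.* Put $u=(T_\infty'f')|_\Omega$. Then $Tf=u-E_{\mathcal L}\mathfrak Ru$, so the error equals
$$
(I-E_{\mathcal L}\mathfrak R)(u-u_m)-(E_{\mathcal L}-\widehat E)\mathfrak Ru_m.
$$
By the maximum principle, the first term is at most $2\|u-u_m\|_\infty$. The second is at most $C\eta\|u_m\|_{H^{s+2}}$. Theorem 5.1(i) and the Sobolev embedding bound both. ∎

In the setting of [5, Corollary 4.7], the projected kernel surrogate has $\eta=O(h_X^{s+2-d/2}+h_Y^{s+2-d/2})$, where $h_X,h_Y$ are the fill distances. So $m=O(\log(1/\eta))$ terms suffice to remove the volume input error $h_X^{s-d/2}$ that remains in [5, Table 1].

For example, the experiments in [5] use $\gamma=1+\frac12\sin(\pi x_1)\cos(\pi x_2)$. Cutting off the second term outside the unit disk gives an extension in $\mathcal G_3$. Its unweighted series has $\operatorname{spr}(\mathcal F_0)<(\log3)/\pi<0.35$, and the weighted series has $q=2-\sqrt3<0.27$.

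## 6 Conclusion

The contrast controls the Levi series when the coefficient is constant on the boundary, with sharp threshold $e^\pi$. For general coefficients no bound on the contrast suffices. Extension and reweighting give geometric convergence in all cases, and no choice of weights improves the worst-case factor over $\mathcal G_\kappa$.

Two questions remain open. The proof of Theorem 4.1 uses compactness, so it does not show that the square root of the logarithm in Theorem 4.6 is the true order of growth. We have also not determined the optimal weights in the presence of a zeroth-order term.

## References

[1] G. Allaire, *Homogenization and two-scale convergence*, SIAM J. Math. Anal. 23 (1992).

[2] H. Ammari, G. Ciraolo, H. Kang, H. Lee and G. W. Milton, *Spectral theory of a Neumann–Poincaré-type operator and analysis of anomalous localized resonance II*, arXiv:1212.5066.

[3] F. Bonizzoni and F. Nobile, *Perturbation analysis for the Darcy problem with log-normal permeability*, SIAM/ASA J. Uncertain. Quantif. 2 (2014).

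[4] L. Caffarelli, E. Fabes and C. Kenig, *Completely singular elliptic-harmonic measures*, Indiana Univ. Math. J. 30 (1981).

[5] B. Chen, Q. Du, K. Ren and T.-Y. Zhou, *Improving learning of Green's functions through kernel decomposition*, arXiv:2610.09101.

[6] B. Dahlberg, *Weighted norm inequalities for the Lusin area integral and the nontangential maximal functions for functions harmonic in a Lipschitz domain*, Studia Math. 67 (1980).

[7] D. J. Eyre and G. W. Milton, *A fast numerical scheme for computing the response of composites using grid refinement*, Eur. Phys. J. Appl. Phys. 6 (1999).

[8] F. Franceschini and F. Glaudo, *Expansion of the fundamental solution of a second-order elliptic operator with analytic coefficients*, arXiv:2110.15104.

[9] L. Hörmander, *Pseudo-differential operators*, Comm. Pure Appl. Math. 18 (1965).

[10] V. N. Kublanovskaya, *Application of analytic continuation in numerical analysis by means of change of variables*, Trudy Mat. Inst. Steklov. 53 (1959).

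[11] E. E. Levi, *Sulle equazioni lineari totalmente ellittiche alle derivate parziali*, Rend. Circ. Mat. Palermo 24 (1907).

[12] J. E. Littlewood, *On inequalities in the theory of functions*, Proc. London Math. Soc. 23 (1925).

[13] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, 2000.

[14] S. E. Mikhailov and N. A. Mohamed, *Numerical solution and spectrum of boundary-domain integral equation for the Neumann BVP with a variable coefficient*, Int. J. Comput. Math. 89 (2012).

[15] G. W. Milton, *The Theory of Composites*, Cambridge University Press, 2002.

[16] L. Modica and S. Mortola, *Construction of a singular elliptic-harmonic measure*, Manuscripta Math. 33 (1980).

[17] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. 60 (1954).

[18] J. Pan and J. Liu, *Numerical solution of the boundary value problem of elliptic equation by Levi function scheme*, arXiv:2405.17204.

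[19] M. E. Taylor, *Partial Differential Equations II*, 2nd ed., Springer, 2011.

[20] G. Verchota, *Layer potentials and regularity for the Dirichlet problem for Laplace's equation in Lipschitz domains*, J. Funct. Anal. 59 (1984).

[21] E. Vesentini, *On the subharmonicity of the spectral radius*, Boll. Un. Mat. Ital. (4) 1 (1968).
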